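# Distributed Inertial Fictitious Play Can Be Exponentially Slow in the Network Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play (FP) with inertia, run over a network by consensus, is known to reach a pure Nash equilibrium (NE) in finite expected time in weakly acyclic games with strict pure equilibria. This note shows that the time can be exponential in the network diameter. Take any connected undirected network with at least four nodes and diameter $D$, any admissible fixed consensus weights, and any fading constant $\alpha\in(0,1)$. From these data we construct an identical-interest game with 32 action profiles. From a suitable initial profile, play changes at least $\rho^{-(D-1)}/9$ times in expectation, where $\rho$ is the inertia. For fixed $\rho$ and $\alpha$, on an $n$-node ring with lazy uniform weights, a game of the same size with polynomially bounded payoffs and inverse-polynomial best-response gaps takes expected time $\exp(n^{2+o(1)})$. For fixed $\rho$, with flooding on a ring, an instance of UAV target assignment takes expected time $\exp(\Theta(n))$.

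## I. Introduction

This note asks how long agents need to compute a pure NE when they learn of one another's actions only through a sparse communication network.

For example, suppose that three UAVs prefer the same target. If they observe each other directly, a little randomness soon leaves one of them in possession. If news travels slowly, each may claim the target before hearing that the others have done so. All three then withdraw, and the contest starts again.

Inertia is the usual way to break such cycles [2], [3]. In each round, a player repeats its action with probability $\rho$ and otherwise best responds to its estimates. Swenson, Eksin, Kar and Ribeiro [1] showed that this still works when the estimates come from consensus. Their argument waits for everyone to stand still until the estimates are accurate, so the bound it yields is exponential in the time that information takes to spread. One might hope that a finer analysis, better weights or a longer memory would give a polynomial bound.

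We show that for fixed $\rho$ they cannot. The contributions are as follows.

1. On every strongly connected network with at least four nodes, for all admissible weights and every $\alpha\in(0,1)$, some identical-interest game with 32 profiles forces exponentially many action changes in the diameter (Theorem 9). With more players choosing actions, the exponent is of order $n^2$ on lines and rings.
2. On a ring with lazy uniform weights, a 32-profile game with polynomially bounded payoffs and inverse-polynomial gaps takes time $\exp(n^{2+o(1)})$. The exponent obtained from [1] is therefore optimal there up to logarithmic factors (Theorem 11).
3. With flooding on a ring, the target assignment game of [1] can take time $\exp(\Theta(n))$ (Theorem 13).
4. With a common clock, a periodic refresh schedule solves the games in items 1 and 2 in polynomial time (Proposition 14).

The lower bounds concern expectations from specified initial profiles. The games in items 1 and 2 depend on the network, the weights and $\alpha$, but not on $\rho$.

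We briefly discuss related work. The work [4] extends the convergence theorem of [1] to random networks. The closest lower bound is that of Penna and Viennot [5], who show that independent lazy best responses with full information can take time exponential in the number of players. For classical FP in potential games, [6] and [7] give exponential and doubly exponential lower bounds. All three lower bounds need games of growing size. The works [8]–[10] study best responses under adversarial schedules or delays. Marcus and Westervelt [11] showed that delay can sustain oscillations in deterministic symmetric neural networks, including three mutually inhibiting units. Section V uses that mechanism. We know of no earlier lower bound exponential in the diameter for potential games of bounded size under the dynamics of [1].

Section II fixes notation, and Section III proves a general lower bound. Section IV applies it to distributed FP. Section V treats target assignment, Section VI treats periodic refreshing, and Section VII concludes.

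## II. Preliminaries

The players $1,\dots,n$ are the vertices of a strongly connected directed graph $G$. An edge $(j,i)$ lets $j$ send information to $i$. Write $d(j,i)$ for the distance from $j$ to $i$, and $D$ for the diameter.

A player is *active* if it has more than one action. The others only pass messages. A game has *identical interests* if all players have the same utility. It has *unique best responses* if every player has exactly one best response to each pure profile. A potential game with unique best responses is weakly acyclic and has strict pure equilibria, as [1] requires.

Let $a_t$ be the profile in round $t$, and let $\Psi(a)$ be the point mass at an action $a$. Player $i$ holds an estimate $\hat\sigma^i_{j,t}$ of the strategy of each $j\ne i$. In each round $t$, each player *revises* with probability $1-\rho$, independently of the other players and of the past, where $\rho\in(0,1)$. A revising player chooses $a_{i,t+1}$ as a best response to the product of its estimates. Any other player repeats its action.

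Let $\tau$ be the round from which play stays at a pure NE, and let
$$V:=\#\{t:a_{t+1}\ne a_t\}\le\tau .$$
We bound $V$ from below, so rounds spent waiting for information are not counted. For upper bounds we use a quantitative form of the argument in [1, Sec. III-B].

**Lemma 1.** *Consider a potential game with unique best responses, $p$ active players and $A$ profiles. Suppose that whenever a profile is played in $T$ consecutive rounds ending at $t\ge t_*$, best responses to the estimates at $t$ equal best responses to that profile. Then*
$$E\tau\le t_*+AT\big((1-\rho)\rho^{pT}\big)^{-A}.$$

*Proof.* Suppose no active player revises for $T-1$ rounds. If the profile is an NE, play is absorbed. Otherwise, suppose that one player who can improve then revises alone. This stage lasts $T$ rounds and has probability at least $(1-\rho)\rho^{pT}$. From any history, at most $A$ consecutive stages give absorption. ∎

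In particular, if players best respond to the true current profile, then $T=t_*=1$. Every such game with 32 profiles is then solved in an expected time bounded in terms of $\rho$ alone.

## III. Time-Invariant Averaging Schemes

### A. General Assumptions

**Assumption 2.** For each $i\ne j$ there is a probability distribution $K_{ij}$ on $\{0,1,\dots\}$ with the following property. For $t\ge n$, the estimate $\hat\sigma^i_{j,t}$ is a probability vector determined by the history, and componentwise
$$\hat\sigma^i_{j,t}\ge\sum_{s=1}^tK_{ij}(t-s)\Psi(a_{j,s}).$$

Thus $K_{ij}(s)$ is the weight given to an action of age $s$. The leftover mass is arbitrary, as are the choices made before round $n$. Put
$$Q_{ij}(s):=\sum_{s'\ge s}K_{ij}(s'),\qquad Q(s):=\max_{i\ne j}Q_{ij}(s).$$

Let $x$ be a $\{0,1\}$-valued function of $j$'s action, with value $x(s)$ in round $s$. Let $\hat x$ be its mean under $\hat\sigma^i_{j,t}$. Applying Assumption 2 to $x$ and to $1-x$ gives, for $1\le u\le t$,
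$$\sum_{s=1}^tK_{ij}(t-s)x(s)\ \le\ \hat x\ \le\ Q_{ij}(t-u)+\sum_{s=u+1}^tK_{ij}(t-s)x(s).\tag{1}$$
Every bound on an estimate in this section comes from (1).

**Condition 3.** There are an integer $N\ge n$ and $\gamma\in(0,1/2]$ such that $K_{ij}(s)\ge\gamma Q_{ij}(s)>0$ for all $i\ne j$ and $s\ge N$. Moreover, the support of $K_{12}$ has the form $\{b,b+1,\dots\}$.

Note that $b\le N$. For $s\ge N$, let $\mu(s)>0$ be the least of the numbers $K_{ij}(s')$ with $i\ne j$ and $N\le s'\le s$, and the numbers $K_{12}(s')$ with $b\le s'\le s$.

### B. The Game

Fix a set $U\subseteq\{3,\dots,n\}$ of $k\ge2$ *contenders*. Contender $i$ chooses a bit $x_i$. Player 1 chooses two bits $(r,y)$, and player 2 chooses a bit $z$. Nobody else is active.

The idea is as follows. The bit $y$ invites the contenders to play 1, but a collision between two of them is very costly. A collision switches off the contenders and $r$, then $z$, then $y$. The bit $z$ is a timer that stays off until the collision has been almost forgotten. It then switches $y$ on again. The contenders accept at nearly the same time, so they collide again.

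Define, in the order listed,
$$
\begin{aligned}
&\eta:=\mu(6N)/2,\qquad h:=\min\{s\ge N:Q(s)<\eta/2\},\qquad J:=h+N,\\
&B:=3/\mu(5J)^2,\qquad g_1:=\gamma/2,\qquad g_2:=g_1\eta/(2k),\\
&\epsilon:=g_2\eta/(5Bk),\qquad M:=\min\{s\ge J:Q(s)\le\epsilon\},\qquad \delta:=\mu(M)/5.
\end{aligned}\tag{2}
$$

For distinct $i,j\in U$, choose an integer $L_{ij}\in[1,N]$ with
$$\sum_{s=0}^{L_{ij}-2}K_{ji}(s)\le\epsilon.\tag{3}$$
This number measures how long a move of $i$ stays essentially invisible to $j$. Put
$$\kappa:=\frac1k\sum_{i\in U}\sum_{j\in U\setminus\{i\}}(L_{ij}-1).$$

We stagger the contenders to compensate for their different positions. Let $S_i:=\sum_{j\ne i}L_{ij}$ and $S^*:=\max_iS_i$, and set
$$\ell_i:=N+\lceil(S^*-S_i)/k\rceil\in[N,2N].$$
Each number $S_i+k(\ell_i-N)$ lies in $[S^*,S^*+k-1]$, so it falls below the average of these numbers by at most $k-1$. Rearranging gives
$$\sum_{j\in U\setminus\{i\}}(L_{ij}+\ell_i-\ell_j)\ge\kappa\qquad\text{for every }i\in U.\tag{4}$$
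Finally, set
$$\theta_i:=\sum_{s<\ell_i}K_{i1}(s)+\tfrac12K_{i1}(\ell_i).$$
Since $K_{i1}(\ell_i)\ge2\eta$, we have $\theta_i\in[\eta,1-\eta]$.

The game $\Gamma$ has the common utility
$$\Phi=r+z(r-1+\delta)+g_1y(z-\eta)+g_2\sum_ix_i(y-\theta_i)-B(1+r)\sum_{i<j}x_ix_j,$$
where the sums run over $U$.

No term contains both $r$ and $y$. A revising player therefore sets each of its bits to 1 if the corresponding quantity below is positive, and to 0 if it is negative:
$$
\begin{aligned}
\Delta_r&=1+\hat z-B\sum_{i<j}\hat x_i\hat x_j,&
\Delta_z&=\delta-(1-\hat r)+g_1\hat y,\\
\Delta_y&=g_1(\hat z-\eta)+g_2\sum_i\hat x_i,&
\Delta_i&=g_2(\hat y-\theta_i)-B(1+\hat r)\sum_{j\ne i}\hat x_j.
\end{aligned}\tag{5}
$$
Hats denote the current estimates of the player who controls the bit.

### C. A General Lower Bound

**Theorem 4.** *Suppose Assumption 2 and Condition 3 hold. If at least two contenders play 1 in the first round of $\Gamma$, then*
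$$EV\ge 1/q,\qquad q:=(k+5)\rho^N+k\rho^\kappa .$$

Lemma 5 shows that $\Gamma$ is easy for sequential best responses. Lemmas 6–8 follow the process from one collision to the next, and together they prove the theorem.

**Lemma 5 (structure of the game).** *At every pure profile of $\Gamma$, each player's best response beats its other actions by at least $\min\{\delta,g_2\eta\}$. Every best-response path has fewer than $16k$ steps.*

*Proof.* Substitute bits into (5), using $B\ge3$, $g_1\le1/4$, $\delta\le1/5$ and $\eta\le1/2$. This gives $|\Delta_r|\ge1$, $|\Delta_z|\ge\delta$, $|\Delta_y|\ge g_1\eta/2$ and $|\Delta_i|\ge g_2\eta$.

A best-response path repeats no profile, because $\Phi$ increases along it. A contender switches on only when all the others are off. Hence the path contains at most $8(k-1)$ profiles with two or more contenders on. There are $8(k+1)$ other profiles. ∎

Call $t_0$ a *collision time* if two distinct contenders each play 1 in some round of $[t_0-N,t_0]$. Probabilities below are conditional on the history up to the start of the phase in question, which may be a stopping time. A given player fails to revise in a window of $N$ rounds with probability $\rho^N$.

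**Lemma 6 (reset).** *Let $t_0$ be a collision time and let $u:=t_0+3J$. With probability at least $1-(k+3)\rho^N$, all bits are 0 throughout $[u,u+J]$.*

*Proof.* For $t\in[t_0+N,t_0+4J]$, the two colliding actions have ages in $[N,5J]$. Every estimate of either colliding bit is then at least $\mu(5J)$. Thus $\Delta_r\le-1$, and $\Delta_i\le g_2-3<0$ for every contender. If player 1 and all contenders revise in $[t_0+h,t_0+J-1]$, then $r$ and all the $x_i$ are 0 on $[t_0+J,t_0+4J]$.

For $t\in[t_0+J+h,t_0+4J]$, we now have $\hat r\le Q(h)<1/4$, so $\Delta_z<0$. If player 2 revises in the first $N$ of these rounds, then $z=0$ on $[t_0+2J,t_0+4J]$.

For $t\in[t_0+2J+h,t_0+4J]$, we then have $\hat z<\eta/2$, so
$$\Delta_y<-g_1\eta/2+kg_2=0.$$
If player 1 revises in the first $N$ of these rounds, then $y=0$ on $[u,u+J]$. We have required $k+3$ revisions in all. ∎

**Lemma 7 (restart).** *Suppose all bits are 0 throughout $[u,u+J]$. Let $v$ be the first round after $u$ with $y=1$. With probability at least $1-\rho^N$, the following hold:*

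- *$u+M<v<\infty$;*
- *all the $x_i$ are 0 on $[u,v]$;*
- *$y=1$ on $[v,v+4N]$, whatever revisions occur from round $v$ on.*

*Proof.* For $u+J\le t<v$, every contender has $\hat y\le Q(J)<\theta_i$. Hence all the $x_i$ stay 0 through round $v$.

Let $v_0$ be the first round after $u$ with $z=1$. For $u+J\le t<v_0+b$, player 1 has $\hat z\le Q(J)<\eta/2$, because $K_{12}$ vanishes below $b$. So $\Delta_y<0$, and $y$ stays 0 through round $v_0+b$.

Now let $u+J\le t\le u+M$ with $t<v_0$. In round $u$ we had $r=0$, and $y$ has been 0 since. Player 2's estimates therefore satisfy
$$1-\hat r\ge K_{21}(t-u),\qquad \hat y\le Q_{21}(t-u)\le K_{21}(t-u)/\gamma .$$
It follows that
$$\Delta_z\le\delta-K_{21}(t-u)/2\le\delta-\mu(M)/2<0.$$
Thus $v_0>u+M$.

On the event $v_0=\infty$, the bits $y$ and $x_i$ stay 0 forever. Then $\Delta_r\ge1-Bk^2\epsilon^2>0$ from round $u+M$ on. Almost surely every player revises infinitely often, so $r$ eventually stays at 1. Then $\hat r\to1$, so $\Delta_z$ is eventually positive and $z$ switches on. Hence $v_0<\infty$ almost surely.

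For $t\in[v_0+b,v_0+6N]$, player 1 has $\hat z\ge K_{12}(t-v_0)\ge2\eta$. So $\Delta_y>0$, regardless of what $z$ does after $v_0$. With probability $1-\rho^N$, player 1 revises in the first $N$ of these rounds. In that case $v\le v_0+2N$, and $y=1$ on $[v,v+4N]$. ∎

**Lemma 8 (race).** *Suppose the conclusions of Lemma 7 hold. Let $R_i$ be the first round at or after $v+\ell_i$ in which contender $i$ revises. With probability at least $1-\rho^N-k\rho^\kappa$, the round $t_1:=N+\min_iR_i$ is a collision time.*

*Proof.* For $t\in[v,v+4N]$, contender $i$'s estimate satisfies
$$0\le\hat y-\sum_{s=0}^{t-v}K_{i1}(s)\le\epsilon.$$
Within this interval, $\hat y-\theta_i\le\epsilon-\eta<0$ before round $v+\ell_i$, and $\hat y-\theta_i\ge\eta$ from that round on. In particular, $x_i=0$ on $[u,R_i]$.

The variables $Y_i:=R_i-v-\ell_i$ are independent and nonnegative, and $P(Y_i\ge s)\le\rho^s$ for every integer $s$. By (4), for each $i$,
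$$P(R_j\ge R_i+L_{ij}\text{ for all }j\ne i)\le\prod_{j\ne i}\rho^{L_{ij}+\ell_i-\ell_j}\le\rho^\kappa.$$
Also $P(\min_iR_i\ge v+3N)\le\rho^N$. Exclude these $k+1$ events, and let $i$ minimize $R_i$. Then some $j\ne i$ satisfies
$$R_i\le R_j<R_i+L_{ij}\le v+4N.$$

In round $R_i$, all contenders have played 0 since round $u$. Thus $\Delta_i\ge g_2\eta-2Bk\epsilon>0$, and $x_i=1$ in round $R_i+1$.

If another contender plays 1 in $[R_i+1,R_j]$, we are done. Otherwise, consider $j$'s estimates in round $R_j$. The actions of $i$ after round $R_i$ have age at most $L_{ij}-2$, so (1) and (3) give $\hat x_i\le2\epsilon$. The estimates of the remaining contenders are at most $\epsilon$. Hence $\Delta_j\ge g_2\eta-4Bk\epsilon>0$, and $x_j=1$ in round $R_j+1\le t_1$. ∎

*Proof of Theorem 4.* Round 1 is a collision time. From any collision time, the three phases all succeed with conditional probability at least $1-q$. They end at a stopping time that is again a collision time.

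Let $S$ be the number of consecutive successful cycles. Each contains at least two changes of profile, since $z$ and $y$ switch on in different rounds. There is also almost surely at least one change, since otherwise a colliding contender would eventually have $\Delta_i<0$ forever. Thus $V\ge1+S$. If $q<1$, then
$$EV\ge\sum_{s\ge0}(1-q)^s=1/q.$$
If $q\ge1$, the bound follows from $V\ge1$. ∎

## IV. Distributed Fictitious Play with Inertia

### A. The Algorithm

We recall the algorithm of [1, Sec. IV]. For a fading constant $\alpha\in(0,1]$, let
$$f_{j,1}=\Psi(a_{j,1}),\qquad f_{j,t+1}=(1-\alpha)f_{j,t}+\alpha\Psi(a_{j,t+1}).$$
For each $j$, let $W_j=(w^i_{j,l})_{i,l}$ be row stochastic with $w^j_{j,j}=1$. An entry $w^i_{j,l}$ may be positive only if $l=i$ or $(l,i)$ is an edge.

Call the weights *admissible* if, for each $j$, the Markov chain $W_j$ can reach $j$ from every state. This is weaker than the hypothesis of [1]. Without it, some player never hears about $j$.

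Since $j$ knows $f_{j,t}$ exactly, the consensus update of [1] takes the following form for $i\ne j$:
$$\hat f^i_{j,t}=w^i_{j,j}f_{j,t}+\sum_{l\ne j}w^i_{j,l}\hat f^l_{j,t-1},\qquad\hat f^i_{j,0}=0.\tag{6}$$
A revising player maximizes the multilinear extension of its utility at these vectors.

### B. A Lower Bound on Every Network

For a set $U$ of players, let $\bar d_U$ be the mean of $d(i,j)$ over ordered pairs of distinct members of $U$.

**Theorem 9.** *Let $G$ be strongly connected and let the weights be admissible. Assume that $\alpha<1$, or that all self-weights $w^i_{j,i}$ are positive. Let $U$ be any set of $k$ players with $2\le k\le n-2$. Then there is an identical-interest game with the following properties.*

1. *It has $k+2$ active players, $2^{k+3}$ profiles and unique best responses. All best-response paths have fewer than $16k$ steps.*
2. *The members of $U$ have actions 0 and 1. For every $\rho\in(0,1)$ and every initial profile in which at least two of them play 1, distributed FP satisfies*
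$$E\tau\ge EV\ge\frac{\rho^{-(k-1)(\bar d_U-1)}}{2k+5}.$$

Taking two players at distance $D$ gives a game with 32 profiles. The bound is then $\rho^{-(D-1)}/9$ on an undirected graph, and at least $\rho^{-(D-1)/2}/9$ on a directed graph.

Taking $k=n-2$ gives the exponent $(1/3+o(1))n^2$ on a line and $(1/4+o(1))n^2$ on a ring. Polynomial expected time in those games therefore requires $1-\rho=O(n^{-2}\log n)$.

The theorem rests on the next lemma, which is proved in the appendix. Let $H_{ij}$ be the hitting time of $j$ for the chain $W_j$ started at $i$. Let $Z$ be independent of it, with $P(Z=s)=\alpha(1-\alpha)^s$ for $s\ge0$.

**Lemma 10.** *Under the hypotheses of Theorem 9, normalizing the vectors (6) for $t\ge n$ does not change best responses. The normalized vectors satisfy Assumption 2, with $K_{ij}$ the law of $H_{ij}-1+Z$. Condition 3 holds for every $N\ge n$ and every labeling of the players.*

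*Proof of Theorem 9.* Label two players outside $U$ as 1 and 2, and take $N=n^2$. Since $H_{ji}\ge d(i,j)$, the sum in (3) is zero for $L_{ij}=d(i,j)$. With this choice, $\kappa=(k-1)(\bar d_U-1)\le N$, so $q\le(2k+5)\rho^\kappa$. Apply Theorem 4 and Lemma 5. The construction does not involve $\rho$. ∎

### C. A Nearly Tight Exponent on the Ring

Theorem 9 places no bound on the range of the payoffs. For standard weights on a ring, a polynomial range suffices, and two contenders already give a much larger exponent.

**Theorem 11.** *Fix $\rho\in(0,1)$ and $\alpha\in(0,1]$. On the $n$-node ring, let $w^i_{j,i}=1/2$ and $w^i_{j,i\pm1}=1/4$ for $i\ne j$. There are constants $c,C>0$ such that the following holds for all large $n$. Some identical-interest game with 32 profiles has payoffs bounded by $n^C$ in absolute value and best-response gaps at least $n^{-C}$, and from some initial profile it satisfies*
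$$\exp(cn^2/\log n)\le EV\le E\tau\le\exp(Cn^2\log n).$$

We use the following estimates, also proved in the appendix.

**Lemma 12.** *In this setting, let $\lambda=\cos^2(\pi/2n)$ and $N=\lceil3n^2\log n\rceil$. For large $n$, we have $Q(s)\le2n^2\lambda^s$ for all $s$. We also have $K_{ij}(s)\ge3\alpha n^{-3}\lambda^s$ if $s\ge N$ or if $i$ and $j$ are adjacent.*

*Proof of Theorem 11.* Take players 1 and 2 adjacent. Let $U$ consist of two other players at distance $\lfloor n/2\rfloor$, both initially playing 1. By Lemma 12, Condition 3 holds with $b=0$ and $\gamma=\alpha n^{-5}$, and $\mu(s)\ge3\alpha n^{-3}\lambda^s$.

We have $n^{-2}\le1-\lambda\le3n^{-2}$. Hence $\mu(s)\ge n^{-O(1)}$ whenever $s=O(n^2\log n)$. Also, $Q(s)$ falls below any prescribed inverse polynomial at some $s=O(n^2\log n)$. Going through (2) in order gives
$$h,J,M=O(n^2\log n),\qquad B\le n^{O(1)},\qquad\eta,g_1,g_2,\epsilon,\delta\ge n^{-O(1)}.$$
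Together with Lemma 5, this proves the claims about payoffs and gaps.

For the two contenders, the maximal Azuma–Hoeffding inequality gives
$$\sum_{s\le L-2}K_{ji}(s)\le P(H_{ji}\le L)\le2\exp\!\big(-\lfloor n/2\rfloor^2/(2L)\big).$$
Thus (3) holds for some $L_{ij}=L_{ji}=L=\Theta(n^2/\log n)$. Theorem 4 yields $EV\ge\rho^{-(L-1)}/9$.

For the upper bound, suppose a profile has been played for $T+1$ rounds. By (1), every estimate puts mass at least $1-Q(T)$ on the current action. Estimated payoffs are therefore within $6Q(T)\max|\Phi|$ of the true payoffs. For some $T=O(n^2\log n)$, this is less than half the best-response gap. Apply Lemma 1 with $p=4$, $A=32$ and $t_*=n$. ∎

## V. Distributed UAV Target Assignment

*Flooding* is the case of (6) in which $\alpha=1$ and each player puts weight 1 on a neighbor closer to $j$. For $t\ge d(j,i)$ it gives
$$\hat f^i_{j,t}=\Psi(a_{j,t-d(j,i)+1}).$$
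Information arrives undistorted and as early as possible. Theorem 9 does not cover this scheme. We show that it too can be exponentially slow.

In the game of [1, Sec. VI] there are $n$ UAVs and $n$ targets. A UAV that is alone in choosing a target earns the reciprocal of its physical distance to that target. Otherwise it earns zero.

Consider the following instance. Three *contenders* have the same distances to the targets. They strictly prefer target 1, then target 2, then target 3, to all the others. Every other UAV has its own strict favorite outside $\{1,2,3\}$, and these favorites are distinct. Each UAV starts at its favorite and keeps its target when indifferent.

**Theorem 13.** *Fix $\rho\in(0,1)$. Let $G$ be a ring with $n=3m$ nodes, with the contenders equally spaced. In the instance above, with flooding, both $EV$ and $E\tau$ are $\exp(\Theta(n))$.*

*Proof.* Before round $t_*=\lfloor n/2\rfloor$, every UAV has a zero vector among its estimates. It is therefore indifferent and stays put. Afterwards, by induction, the noncontenders never move and the contenders stay in $\{1,2,3\}$, since each contender believes one of these targets to be free.

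The contenders thus play a congestion game with 27 profiles and unique best responses. Lemma 1 with $T=m$ gives the upper bound.

For the lower bound, let $x_i(t)$ indicate that contender $i$ chooses target 1. If $t>t_*$ and $i$ revises in round $t-1$, then
$$x_i(t)=\mathbf 1\{x_j(t-m)=0\text{ for both }j\ne i\}.\tag{7}$$

We define successive *waves* of switching times. Put $b_i^1=t_*+1$. Let $s_i^l$ be the first $t\ge b_i^l$ such that $i$ revises in round $t-1$, and put
$$b_i^{l+1}=m+\begin{cases}\max_{j\ne i}s_j^l,&l\text{ odd},\\ \min_{j\ne i}s_j^l,&l\text{ even}.\end{cases}$$
The *width* of wave $l$ is $\max_is_i^l-\min_is_i^l$. Let $\mathcal E_l$ be the event that the first $l$ waves all have width less than $m$.

On $\mathcal E_l$, we have $b_i^{l'+1}>\max_js_j^{l'}$ for $l'\le l$, so the waves do not overlap. Consider the trajectory in which $x_i$ starts at 1 and switches exactly at $s_i^1,\dots,s_i^l$. Along it, the right side of (7) starts at 0 and switches exactly at $b_i^2,\dots,b_i^{l+1}$. This trajectory therefore obeys the update rule through the end of wave $l$, so it is the actual trajectory. Hence $V\ge l$ on $\mathcal E_l$.

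Given the history through wave $l$, on $\mathcal E_l$, the delays $Y_i=s_i^{l+1}-b_i^{l+1}$ are independent with $P(Y_i\ge s)=\rho^s$ for $s\ge0$. Write $Y^*=\max_iY_i$.

Let $X_l$ be the gap between the last two times of wave $l$ if $l$ is odd, and between the first two if $l$ is even. Up to relabeling and a common shift, the times of wave $l+1$ are
$$(Y_1-X_l,Y_2,Y_3)\quad(l\text{ odd}),\qquad(Y_1+X_l,Y_2,Y_3)\quad(l\text{ even}).$$
The width of this wave is at most $X_l+Y^*$. Define
$$\xi=\begin{cases}\min(Y_2,Y_3)-Y_1,&l\text{ odd},\\ Y_1-\max(Y_2,Y_3),&l\text{ even}.\end{cases}$$
If the first coordinate is the earliest ($l$ odd) or the latest ($l$ even), then $X_{l+1}=X_l+\xi$. Otherwise $X_{l+1}\le Y^*$.

In both cases $\xi$ has negative mean and exponential tails. So there are $\omega>0$ and $\beta<1$, depending only on $\rho$, with $Ee^{\omega\xi}\le\beta$ and $C_0:=Ee^{\omega Y^*}<\infty$. The numbers $F_l:=E[e^{\omega X_l};\mathcal E_l]$ satisfy
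$$F_1\le C_0,\qquad F_{l+1}\le\beta F_l+C_0.$$
Hence $F_l\le C_0/(1-\beta)$ for all $l$.

By Markov's inequality, $P(\mathcal E_1^c)$ and each $P(\mathcal E_l\setminus\mathcal E_{l+1})$ are at most
$$q_0:=C_0^2e^{-\omega m}/(1-\beta).$$
Therefore $P(V\ge l)\ge1-lq_0$. Taking $l=\lfloor1/(2q_0)\rfloor$ completes the proof. ∎

## VI. Periodic Refreshing

Time invariance cannot be dropped from these lower bounds. With a common clock, the players can imitate round-robin best responses without changing their revision rule.

Run flooding in the background. From round $D$ on, divide time into slots of $D+m$ rounds, assigned cyclically to the $n$ players. At the start of its slot, a player copies the flooded values into its estimates. It holds them until its next slot.

**Proposition 14.** *Consider a potential game with unique best responses whose best-response paths have at most $\ell$ steps. With $m=\lceil\log(2n(\ell+2))/\log(1/\rho)\rceil$, periodic refreshing gives*
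$$E\tau\le D+2n(\ell+2)(D+m).$$

*Proof.* Consider a block of $\ell+2$ sweeps through the players. With probability at least $1/2$, the owner of every slot in the block revises within that slot's first $m$ rounds. Suppose this happens.

After such a revision, a player does not move again before its next slot. So from the last slot of the first sweep on, only the owner moves, and it does so at least $D$ rounds before the next slot. From the second sweep on, every owner therefore reads the true current profile.

Each of the next $\ell$ sweeps either starts at an NE or contains a best-response step, so these sweeps end at an NE. In the final sweep everyone reads that NE, and play is absorbed. The expected number of blocks is at most two. ∎

For fixed $\rho$, the games of Theorem 9 are thus solved in $O(nk(D+\log n))$ expected rounds. The game of Theorem 11 is solved in $O(n^2)$ expected rounds.

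## VII. Conclusion

With fixed inertia, the exponential dependence on the network in the analysis of [1] is a property of distributed FP itself. It appears in identical-interest games with 32 profiles, for all admissible fixed weights and every $\alpha\in(0,1)$. It also appears in target assignment under flooding on a ring.

Two questions remain. We have not proved a bound on every network when $\alpha=1$ and some self-weights vanish. We have also not treated the distributed joint strategy FP of [1], whose estimates are not of the form in Assumption 2.

## Appendix

*Proof of Lemma 10.* Unrolling (6) gives
$$\hat f^i_{j,t}=\sum_{s=1}^tP(H_{ij}=s)f_{j,t-s+1}.$$
This vector has mass $P(H_{ij}\le t)$, which is positive for $t\ge n$. Normalizing it multiplies all of $i$'s expected utilities by one positive number, and decreases no entry. Since
$$f_{j,t}\ge\sum_{s=1}^t\alpha(1-\alpha)^{t-s}\Psi(a_{j,s}),$$
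Assumption 2 holds with the stated $K_{ij}$.

For Condition 3, let $w$ be the least positive weight, and drop the subscripts.

Suppose first that $\alpha<1$. Then $K(s+1)\ge(1-\alpha)K(s)$, so the support of $K$ is a half-line. Run the chain $W_j$, killing it with probability $\alpha$ at each step taken from $j$. Its last time alive has the law of $\Lambda=H+Z$.

From any state, the last time alive is exactly $n$ steps later with probability at least $\gamma:=\alpha(1-\alpha)^nw^n\le1/2$. Indeed, the chain can follow a simple path to $j$ and wait there. Hence $K(n-1)>0$, and for $s\ge n$,
$$K(s)=P(\Lambda=s+1)\ge\gamma P(\Lambda\ge s+1-n)\ge\gamma Q(s)>0.$$

Now suppose that $\alpha=1$ and all self-weights are positive. Then $w\le1/2$ and $K(s+1)\ge wK(s)$. From any state other than $j$, the chain can wait and then follow a simple path. It thus first hits $j$ exactly $n$ steps later with probability at least $\gamma:=w^n$. Again $K(n-1)>0$, and for $s\ge n$,
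$$K(s)\ge\gamma P(H>s+1-n)\ge\gamma Q(s)>0.\qquad∎$$

*Proof of Lemma 12.* Deleting row and column $j$ from $W_j$ leaves a tridiagonal matrix $R$ of order $n-1$, with diagonal entries $1/2$ and off-diagonal entries $1/4$. Its eigenvalues are $\cos^2(\pi l/2n)$ for $1\le l<n$. The largest is $\lambda$, with unit eigenvector $\phi(x)=\sqrt{2/n}\,\sin(\pi x/n)$. The others lie in $[0,\lambda^2]$.

Let $\nu=(e_1+e_{n-1})/4$. From position $x$, the probability that $H=s+1$ is $p_x(s)=(R^s\nu)_x$. We have $\|\nu\|_2\le1$ and
$$\phi(x)\langle\phi,\nu\rangle=n^{-1}\sin(\pi x/n)\sin(\pi/n)\ge4n^{-3}.$$
The spectral decomposition therefore gives
$$4n^{-3}\lambda^s-\lambda^{2s}\le p_x(s)\le\lambda^s.$$

For $s\ge N$ we have $\lambda^s\le n^{-3}$, so $p_x(s)\ge3n^{-3}\lambda^s$. For the neighbors of $j$, symmetry and the nonnegativity of the eigenvalues give, for every $s$,
$$p_1(s)=p_{n-1}(s)=2\nu^TR^s\nu\ge2\langle\phi,\nu\rangle^2\lambda^s\ge4n^{-3}\lambda^s.$$

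Finally, $K(s)=\sum_{u=0}^s\alpha(1-\alpha)^up_x(s-u)$. For large $n$, this implies
$$\alpha p_x(s)\le K(s)\le\frac{\alpha\lambda^s}{1-(1-\alpha)/\lambda}\le2\lambda^s.$$
Summing the upper bound and using $1-\lambda\ge n^{-2}$ gives $Q(s)\le2n^2\lambda^s$. ∎

## References

[1] B. Swenson, C. Eksin, S. Kar and A. Ribeiro, "Distributed inertial best-response dynamics," arXiv:1605.00601.

[2] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[3] J. R. Marden, G. Arslan and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[4] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079.

[5] P. Penna and L. Viennot, "Independent lazy better-response dynamics on network games," arXiv:1609.08953.

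[6] I. Panageas, N. Patris, S. Skoulakis and V. Cevher, "Exponential lower bounds for fictitious play in potential games," arXiv:2310.02387.

[7] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248.

[8] N. Nisan, M. Schapira and A. Zohar, "Asynchronous best-reply dynamics," in *Proc. WINE*, 2008.

[9] R. Engelberg, A. Fabrikant, M. Schapira and D. Wajc, "Best-response dynamics out of sync: complexity and characterization," in *Proc. ACM EC*, 2013.

[10] A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright, "Dynamics at the boundary of game theory and distributed computing," arXiv:1509.02955.

[11] C. M. Marcus and R. M. Westervelt, "Stability of analog neural networks with delay," *Physical Review A*, vol. 39, 1989.
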